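# A Lower Bound for All Fixed Data Poisoning Filters in Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to protect an online learner from poisoning is to build a filter from a clean initialization set, and then train only on the examples that pass it. Wang, Jha and Chaudhuri (2019) analyzed four filters for online logistic regression and singled out the Slab defense as effective. We determine how far any other filter can improve on it.

We consider two Gaussian classes in $\mathbb R^d$, an initialization set of size $n$ and a poisoning rate $\alpha$. If $\alpha\gg\sqrt{\log d/d}$, then every filter can be attacked so that the learner's excess error is at least $1-o(1)$ times that of the centroid classifier of the initialization set, however long the stream is. The Slab defense attains this bound. For $n\ll d^2/\log d$, we locate the rate at which the stream stops being useful: it is $\alpha\asymp 1/\sqrt{n+d}$.

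## 1 Introduction

A classifier that is updated on a stream of user data can be attacked through that stream. The usual defense fixes a *feasible set* and discards every example outside it. The set is fitted on a clean initialization set, so the attacker cannot influence it. The hope is that a little trusted data makes it safe to learn from a lot of untrusted data.

Wang et al. (2019) studied this design for online gradient descent (OGD). They gave conditions under which four specific defenses allow or prevent rapid poisoning, and their experiments favor the Slab defense. Two questions remain. First, could a better feasible set do much more? Second, does a protected learner gain anything from the stream, compared with a classifier trained on the initialization set alone?

In this work, we answer both questions for Gaussian classes in their fully-online threat model. The feasible set may be any measurable set, chosen in any way from $n$ clean examples. The learning rate and the initial model may be chosen in the same way. Our contributions are as follows.

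- We prove that no such defense beats the centroid classifier of its own initialization set, up to a factor $1-o(1)$ in excess error, once $\alpha\gg\sqrt{\log d/d}$. If $n\ll d^2/\log d$, the rate $\alpha\gg1/\sqrt{n+d}$ is enough.
- We show that the Slab defense with a suitable threshold attains this error in the long run, against every attacker. It is therefore asymptotically optimal, including the leading constant.
- We show that the best possible long-run excess error has order $\min\{d/(n+d),\,\alpha^2d\}$ whenever this quantity is at least $C\log d/d$. The $L_2$-norm defense attains the second term.
- We show that fitting the Slab once on the *poisoned* stream, with a robust estimator, gives excess error $O(\alpha^2)$ without any clean data.

These results have two implications. First, in this model the Slab defense is safe because it makes OGD reproduce a classifier that the defender already had. Second, keeping the filter independent of the stream can cost a factor of $d$ in excess error.

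**Related Work.** Besides Wang et al. (2019), the closest work is by Hoang (2024). He shows that a poisoning rate of order $1/\sqrt d$ can make an arbitrary model a stationary point of linear or logistic regression, when gradients are aggregated by a clipped mean or a geometric median. In mean estimation, it is also well known that pruning by distance leaves a bias of order $\alpha\sqrt d$ (Diakonikolas et al., 2016; Lai et al., 2016). These results concern particular rules and do not involve trusted data. They do not extend as stated to all filters for classification, since a Slab centered at the true means has vanishing excess error in every dimension (Lemma A.6). A bound for all filters has to account for what the defender knows.

Steinhardt et al. (2017) introduced the Slab defense, and they compute approximate certificates for a given feasible set and data set. Suya et al. (2023) characterize optimal attacks for one-dimensional Gaussian mixtures, and bound the damage in higher dimensions by the projected size of a given feasible set. Koh et al. (2018) break several specific sanitizers with attacks concentrated on a few points. They ask whether a small trusted set can defeat attackers while preserving overall performance. We give a negative answer for filters that are fixed before the untrusted data arrive. Methods that examine the untrusted examples jointly (Charikar et al., 2017; Diakonikolas et al., 2019) are outside this class.

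Several of our tools are classical. One mode of our attack is the two-point argument for Huber contamination (Huber, 1964; Chen et al., 2018). Concentration of measure was used for poisoning by Mahloujifar et al. (2019). Our analysis of the Slab follows the perceptron argument of Novikoff (1962).

## 2 The Setting

### 2.1 Learning Algorithm

Fix $r>0$ and let $d\ge4$. A clean example has a uniform label $y\in\{\pm1\}$ and an input $x\sim\mathcal N(y\mu,I_d)$, where $\mu$ is unknown and $\|\mu\|=r$. Thus $z=yx\sim\mathcal N(\mu,I_d)$ is independent of $y$. Throughout, $c$ and $C$ denote positive constants that depend only on $r$ and may change from line to line. We write $\asymp$ for equality up to such constants.

Given a feasible set $\mathcal F\subseteq\mathbb R^d\times\{\pm1\}$, the learner runs OGD on the logistic loss:
$$
\theta_{t+1}=\theta_t+\eta\,\mathbf 1[(x_t,y_t)\in\mathcal F]\;w(\theta_t^\top z_t)\,z_t,
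\qquad w(s)=\frac1{1+e^{s}}.
$$
Following Wang et al., we call $\mathcal F'=\{yx:(x,y)\in\mathcal F\}$ the *one-sided form* of $\mathcal F$.

Let $\Phi$ be the standard normal distribution function. The Bayes error is $\Phi(-r)$. A model at angle $\varphi$ from $\mu$ has excess classification error
$$
G(\varphi)=\Phi(-r\cos\varphi)-\Phi(-r)\asymp\varphi^2,\qquad 0\le\varphi\le\pi. \tag{1}
$$
The zero model has error $1/2$, so we assign it the angle $\pi/2$ to every vector.

### 2.2 Threat Model

**Fully-online attacker.** The stream has $T$ rounds. Each round is poisoned with probability $\alpha\in(0,1/2]$, independently of the past, and otherwise carries a fresh clean example. In a poisoned round the attacker chooses the example. It knows $\mu$, the initialization set, the defense and the past of the stream. We measure the expected excess error rate on clean examples,
$$
\mathcal E=\frac1T\sum_{t=0}^{T-1}\mathbb E\,G(\angle(\theta_t,\mu)).
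$$

**Initialization set.** The defender holds $n\ge1$ further clean examples. We write $N=n+d$. The *centroid classifier* is $\hat\mu=\frac1n\sum_{i=1}^n y_ix_i$, and its excess error is
$$
\mathcal E_{\rm cent}=\mathbb E\,G(\angle(\hat\mu,\mu)).
$$
For large $d$ we have $\mathcal E_{\rm cent}\asymp d/N$ (Lemma A.1). If $n=o(d)$, the error of this classifier tends to $1/2$.

## 3 Analysis

We first define the class of defenses. All sets and rules are assumed measurable, and all proofs are in Appendix A.

**Definition 3.1 (Fixed Defense).** A fixed defense is a possibly randomized rule that maps the initialization set to a feasible set $\mathcal F$, a learning rate $\eta>0$ and an initial model $\theta_0$. The rule may depend on $r$, $\alpha$ and $T$. We write
$$
V_T=\inf_{\text{fixed defenses}}\ \sup_{\|\mu\|=r,\ \text{attackers}}\mathcal E.
$$

The class contains the $L_2$-norm, $L_2$-distance-to-centroid and Slab defenses, and any outlier detector trained on the initialization set. It excludes a labeling oracle, which has separate knowledge of $\mu$.

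One attack works against the whole class. Let $m=\hat\mu/\|\hat\mu\|$ and $\psi=\angle(m,\mu)$, and write
$$
\mu=r\cos\psi\;m+r\sin\psi\;u,\qquad \mu'=r\cos\psi\;m-r\sin\psi\;u, \tag{2}
$$
where $u\perp m$ is a unit vector. The direction $u$ is the part of $\mu$ that the defender has not learned, and $\mu'$ is the mirror image of $\mu$. Let $p_\mu$ be the density of $\mathcal N(\mu,I)$, and let $\gamma$ be the standard Gaussian measure. Set $\kappa=C_0\sqrt{\log d/d}$, with $C_0$ from Lemma A.4.

> **Algorithm 1: FilterAttack$(\mathcal F,\hat\mu,\mu,\alpha)$**
>
> 1. *Mirror mode.* Use this mode if $2r\sin\psi\le\alpha$ or $\gamma(\mathcal F')\le e^{-r^2}\alpha^2/4$. In each poisoned round, draw $z$ from the density $\frac{1-\alpha}{\alpha}(p_{\mu'}-p_\mu)_+\mathbf 1_{\mathcal F'}$, with the remaining probability placed at $z=0$. Submit $(yz,y)$ for a uniform label $y$.
> 2. *Single-point mode.* Otherwise, choose $\rho\in[\sqrt d/2,\,2\sqrt d]$ and $(x^*,y^*)\in\mathcal F$ with $\|y^*x^*+\rho u\|<\kappa\rho$. Submit this example in every poisoned round. If there is no such example, submit $x=0$.

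The attack never looks at the stream or at the current model.

### 3.1 Arbitrary Feasible Sets

To the defender, $-\sqrt d\,u$ looks like ordinary Gaussian noise. Unless $\mathcal F'$ has very small measure, it therefore contains a point close to $-\sqrt d\,u$. Any model that has learned much about $u$ misclassifies this point. Poisoning then moves $u^\top\theta$ down by about $\eta\alpha\sqrt d$ per round.

The main step is to show that, whatever the shape of the filter, clean examples move $u^\top\theta$ up by only $O(\eta\sqrt{d/N})$ per round while the model is accurate. The attacker wins when $\alpha\gg1/\sqrt N$.

**Theorem 3.2.** *Let $T\ge N$, and let*
$$
\varepsilon=\min\left\{\frac1\alpha\sqrt{\frac{\log d}{d}},\ \ \frac1{\alpha\sqrt N}+\frac{\sqrt{N\log d}}{d}\right\}.
$$
*For every fixed defense, there is a $\mu$ with $\|\mu\|=r$ for which FilterAttack forces*
$$
\mathcal E\ \ge\ (1-C\varepsilon)\,\mathcal E_{\rm cent}.
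$$

**Remark.** There is no upper limit on $T$. For example, take $\alpha=d^{-1/3}$ and $n=o(d)$. Then every fixed defense has worst-case error at least $1/2-o(1)$. This holds for every fixed $r$, so the Bayes error can be arbitrarily small.

### 3.2 The Slab Defense

Let $R=r+2\sqrt d$. For $\nu\ne0$, define
$$
\mathcal F^s(\nu)=\{(x,y):|\nu^\top(x-y\nu)|\le\|\nu\|^2,\ \|x\|\le R\}.
$$
This is the Slab defense with centroids $\pm\nu$, with each slab extended until it touches the origin. Its one-sided form lies in a halfspace, which is the situation behind the hard regime of Wang et al.

**Theorem 3.3.** *Let $\mathcal F=\mathcal F^s(\hat\mu)$ and $\theta_0=0$. For every $\eta>0$, every $\mu$ and every attacker,*
$$
|\mathcal E-\mathcal E_{\rm cent}|\le C\left(\frac{d+1/\eta}{T}\right)^{1/4}.
$$

**Remark.** The bound is two-sided. Even if the attacker does nothing, this defense converges to the error of the centroid classifier. The cause is not a shortage of accepted data: when $d$ and $n/d$ are large, the filter keeps a fraction of about $2\Phi(r)-1$ of the clean stream.

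### 3.3 Bounded $L_2$ Norm Defense

Wang et al. show that the $L_2$-norm defense always permits rapid semi-online poisoning. In the fully-online setting it is nevertheless useful when the poisoning rate is low.

**Theorem 3.4.** *Let $\mathcal F=\{(x,y):\|x\|\le R\}$, $\theta_0=0$ and $\eta=1/\sqrt{dT}$. For every $\mu$ and every attacker,*
$$
\mathcal E\le C\left(\alpha^2d+e^{-d/2}+\sqrt{d/T}\right).
$$

### 3.4 The Best Fixed Defense

Together, the three theorems show how little room there is for improving on these two defenses.

**Corollary 3.5.**

1. *For $T\ge N$, we have $(1-C\varepsilon)\,\mathcal E_{\rm cent}\le V_T\le\mathcal E_{\rm cent}$.*
2. *Let $Q=\min\{d/N,\ \alpha^2d\}$. If $Q\ge C\log d/d$, then $V_T\asymp Q$ for all sufficiently large $T$. The better of the Slab and $L_2$-norm defenses attains this order.*

**Remark.** Let $d\to\infty$ with $n=o(d^2/\log d)$, and take $T$ large enough. If $\alpha\sqrt N\to\infty$, then $V_T/\mathcal E_{\rm cent}\to1$. If $\alpha\sqrt N\to0$, then $V_T/\mathcal E_{\rm cent}\to0$ by Theorem 3.4. Enlarging the initialization set thus lowers the poisoning rate at which the stream stops helping.

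## 4 Two Variations of the Setting

Is the lower bound caused by the online algorithm or by the fixed filter? We change each in turn.

**Offline Learning.** Suppose the learner receives the entire poisoned distribution. It outputs the minimizer of
$$
\mathbb E\big[\mathbf 1[(x,y)\in\mathcal F]\log(1+e^{-y\theta^\top x})\big]+\tfrac\lambda2\|\theta\|^2,
$$
where $\mathcal F$ and $\lambda>0$ are chosen from the initialization set. FilterAttack submits independent and identically distributed examples, so it applies here unchanged.

**Corollary 4.1.** *The bound of Theorem 3.2 also holds for the expected excess error of this minimizer.*

**Fitting the Filter on the Stream.** Now keep OGD, but allow the filter to change once.

**Theorem 4.2.** *For every $M\ge1$, there is a defense with the following property. It uses no clean data, makes no update in the first $M$ rounds, and then uses $\mathcal F^s(\nu)$ for a center $\nu$ computed from those rounds. Against every attacker,*
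$$
\limsup_{T\to\infty}\mathcal E\le C(\alpha^2+d/M).
$$

For $\alpha=d^{-1/3}$ and $M=d^2$, this defense approaches the Bayes error as $d\to\infty$. At the same rate, every fixed defense with $n=o(d)$ is no better than guessing. The estimator in our proof is not computationally efficient, but Lemma A.6 allows any robust mean estimator in its place.

## 5 Conclusion

We proved a lower bound for all feasible sets built from a clean initialization set, and matched it with two defenses studied by Wang et al. When $\alpha\gg\sqrt{\log d/d}$, the bound is asymptotically exact for every size of the initialization set.

Three limitations remain. We do not determine the optimal rate when both $Q\ll\log d/d$ and $\alpha\ll\sqrt{\log d/d}$. The online lower bound assumes a constant learning rate, as Wang et al. do. Finally, the attack needs a feasible point near a given vector. This is a convex problem for each label under the norm, centroid and Slab defenses, but it may be computationally hard for other filters.

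## A Proofs to Theorems and Lemmas

We write $\delta=\sqrt{d/N}$ and $\omega=\sqrt{\log d/d}$. We use standard Gaussian tail bounds, the elementary inequality $\angle(a,b)\le\pi\|a-b\|/\|b\|$, and three published facts.

- **(F1)** If $g$ is standard Gaussian and $\gamma(A)>0$, then $\Pr[\operatorname{dist}(g,A)>t]\le e^{-t^2/4}/\gamma(A)$ (Maurey, 1991).
- **(F2)** If $u$ is uniform on the unit sphere of $\mathbb R^k$ and $f$ is 1-Lipschitz, then $\Pr[|f(u)-\mathbb Ef(u)|>t]\le2e^{-ckt^2}$ (Vershynin, 2018, Chapter 5).
- **(F3)** For $M$ independent samples from a distribution on $\mathbb R^d$, let $W$ be the largest difference between the empirical and true probabilities of a halfspace. Then $\mathbb EW\le C\sqrt{d/M}$ (Vershynin, 2018, Chapter 8). Bounded differences give $\operatorname{Var}W\le1/M$, so $\mathbb EW^2\le Cd/M$.

### A.1 Proof to Theorem 3.2

We draw $\mu$ uniformly from the sphere of radius $r$ and prove the bound on average. Since $\varepsilon\ge\omega$, we may assume that $d$ exceeds a large constant. Let $\mathcal H$ denote the initialization set together with $(\mathcal F,\eta,\theta_0)$.

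**Lemma A.1.** *Call $\psi$ typical if $c\delta\le\psi\le C\delta$ and $\cos\psi\ge-4\omega$. For suitable constants, the following hold.*

1. *Given $\mathcal H$ and $\psi$, the vector $u$ is uniform on the unit sphere of $m^\perp$.*
2. *The angle $\psi$ is typical with probability at least $1-C/d^2$, and $\mathcal E_{\rm cent}\asymp\delta^2$.*
3. *If $\Pr[B]\le C/d^2$, then $\mathbb E[G(\psi)\mathbf 1_B]\le C\mathcal E_{\rm cent}/d$.*
4. *For typical $\psi$, the quantity $\widetilde G(\psi)=\Phi(-r|\cos\psi|)-\Phi(-r)$ is at least $(1-C\omega)G(\psi)$.*

*Proof.* The posterior density of $\mu$ on the sphere is proportional to $\exp(n\mu^\top\hat\mu)$. It depends on $\mu$ only through $\psi$, which proves the first part.

Write $\sqrt n\,\hat\mu=(r\sqrt n+g_1)\mu/r+g_\perp$, where $g_1$ and $g_\perp$ are standard Gaussian on $\mathbb R$ and $\mu^\perp$. With probability at least $1-C/d^2$, we have $|g_1|\le2\sqrt{\log d}$ and $\sqrt d/2\le\|g_\perp\|\le2\sqrt d$. On this event $\|\sqrt n\,\hat\mu\|\asymp\sqrt N$, so $\sin\psi\asymp\delta$. Also $\cos\psi\ge-4\omega\ge-1/2$, and hence $\psi\asymp\delta$.

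The bound $\psi\le\pi\min\{1,\|\hat\mu-\mu\|/r\}$ gives $\mathbb E\psi^4\le C\delta^4$. With (1), this proves the second part. The third follows by Cauchy–Schwarz.

For the last part, $\widetilde G(\psi)=G(\psi)$ if $\cos\psi\ge0$. Otherwise $G(\psi)\ge G(\pi/2)\ge c$, and $G(\psi)-\widetilde G(\psi)\le C\omega$. ∎

From now on we condition on $\mathcal H$ and $\psi$. This determines the mode of Algorithm 1. Let $\mathcal E(u)$ be the value of $\mathcal E$ conditional on $u$ as well.

**The Mirror Case.**

**Lemma A.2.** *In mirror mode the attack is well defined, and $\frac12(\mathcal E(u)+\mathcal E(-u))\ge\widetilde G(\psi)$ for every $u$.*

*Proof.* We first check that $\int_{\mathcal F'}|p_\mu-p_{\mu'}|\le\alpha$. By Pinsker's inequality, the integral is at most $\|\mu-\mu'\|=2r\sin\psi$. By Cauchy–Schwarz, each of the two densities gives $\mathcal F'$ mass at most $e^{r^2/2}\gamma(\mathcal F')^{1/2}$. So either condition in Algorithm 1 suffices, and the attacker's density has total mass at most one.

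Only examples with $z\in\mathcal F'\setminus\{0\}$ can change the model. On this set, the poisoned stream has density $(1-\alpha)\max\{p_\mu,p_{\mu'}\}$ and independent uniform labels. This is symmetric in $\mu$ and $\mu'$. Therefore $\theta_t$ has the same law under $u$ and $-u$.

For a given model, the errors under $\mu$ and $\mu'$ have the form $\Phi(-s-b)$ and $\Phi(-s+b)$, with $|s|\le r|\cos\psi|$. Their sum is decreasing in $s$. For $s\ge0$, differentiation shows that the sum is smallest at $b=0$. The sum is thus at least $2\Phi(-r|\cos\psi|)$. ∎

**The Single-Point Case.** Let $q(z)\in\{0,\frac12,1\}$ be the probability that $(yz,y)\in\mathcal F$ for a uniform label $y$. With $g$ standard Gaussian on $m^\perp$, define
$$
v(s)=\mathbb E[q(sm+g)\,g],\qquad Y(u)=\mathbb E_{s\sim\mathcal N(r,1)}\,|u^\top v(s)|.
$$
The function $v$ depends only on $\mathcal H$. It satisfies $\|v(s)\|\le1$, because $|a^\top v(s)|\le\mathbb E|a^\top g|\le1$ for every unit vector $a$.

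The next lemma bounds the drift caused by clean examples, simultaneously for all models.

**Lemma A.3.** *For every $\theta\in\mathbb R^d$,*
$$
\Big|\mathbb E_{z\sim\mathcal N(\mu,I)}\big[q(z)\,w(\theta^\top z)\,u^\top z\big]\Big|\le Y(u)+C\big(\psi+\angle(\theta,\mu)\big).
$$

*Proof.* We first move the mean from $\mu$ to $rm$. Under $\mathcal N(rm,I)$ the integrand has second moment at most one, since $u\perp m$. By Cauchy–Schwarz with the likelihood ratio, the expectation changes by at most
$$
\big(e^{\|\mu-rm\|^2}-1\big)^{1/2}\le C\psi.
$$

Next let $\ell=\|\theta\|$. If $\ell>0$, rotate $\theta/\ell$ to $m$ along a shortest great-circle arc at unit speed. Let $a$ be a point of the arc, and let $\dot a\perp a$ be the velocity there. The derivative of the expectation has absolute value at most
$$
\mathbb E\big[\ell\,|w'(\ell a^\top z)|\;|\dot a^\top z|\;|u^\top z|\big],\qquad z\sim\mathcal N(rm,I).
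$$
Condition on $a^\top(z-rm)=s$. The conditional second moments of $\dot a^\top z$ and $u^\top z$ are at most $1+r^2$ and $1+s^2$. So the derivative is at most
$$
\sqrt{1+r^2}\int\ell\,\big|w'\big(\ell(ra^\top m+s)\big)\big|\,\sqrt{1+s^2}\;\Phi'(s)\,ds\ \le\ \sqrt{1+r^2}.
$$
Here we used $\sqrt{1+s^2}\,\Phi'(s)\le1$ and $\int|w'|=1$. This bound does not depend on $\ell$, and the arc has length at most $\psi+\angle(\theta,\mu)$.

After both changes, the expectation equals $\mathbb E_{s\sim\mathcal N(r,1)}[w(\ell s)\,u^\top v(s)]$. Its absolute value is at most $Y(u)$. ∎

**Lemma A.4.** *Suppose $\gamma(\mathcal F')\ge e^{-r^2}/(4d^2)$. If $\kappa=C_0\omega$ for a large enough $C_0$, then with probability at least $1-C/d^2$ over $u$:*

1. *there are $\rho\in[\sqrt d/2,2\sqrt d]$ and $z^*\in\mathcal F'$ with $\|z^*+\rho u\|<\kappa\rho$;*
2. *$|u^\top\theta_0|\le\kappa\|\theta_0\|$ and $Y(u)\le\kappa$.*

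*Proof.* Draw $\xi\sim\mathcal N(0,1)$ and $\rho\sim\chi_{d-1}$ independently. By Lemma A.1, $g=\xi m-\rho u$ is standard Gaussian given $\mathcal H$ and $\psi$. By (F1) and Gaussian tail bounds, with probability at least $1-C/d^2$ we have
$$
\operatorname{dist}(g,\mathcal F')\le C\sqrt{\log d},\qquad|\xi|\le2\sqrt{\log d},\qquad\sqrt d/2\le\rho\le2\sqrt d.
$$
These imply the first property.

The function $Y$ is 1-Lipschitz, and $\mathbb EY(u)\le1/\sqrt{d-1}$, because $\|v(s)\|\le1$. The function $u\mapsto u^\top\theta_0$ is $\|\theta_0\|$-Lipschitz with mean zero. The second property follows from (F2). ∎

**Lemma A.5.** *Suppose that $\psi$ is typical, $\kappa\le\min\{1/8,\psi\}$, and both properties of Lemma A.4 hold. In single-point mode,*
$$
\mathcal E(u)\ge\left(1-\frac{C\omega}{\delta}-\frac{C\delta}{\alpha\sqrt d}\right)G(\psi).
$$

*Proof.* We may assume $\mathcal E(u)\le G(\psi)$. Let $\varphi_t=\angle(\theta_t,\mu)$. By (1) and Cauchy–Schwarz,
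$$
\frac1T\sum_{t<T}\mathbb E\varphi_t\le C\psi. \tag{3}
$$
Let $z^*=y^*x^*$ be the poisoning point, and let $A_t$ be the event $u^\top\theta_t>\kappa\|\theta_t\|$.

**Observation 1.** *Outside $A_t$, the excess error of $\theta_t$ is at least $(1-C\omega/\delta)G(\psi)$.*

Indeed, (2) gives $\cos\varphi_t\le|\cos\psi|+\kappa\psi$ there. Hence $G(\varphi_t)\ge\widetilde G(\psi)-r\kappa\psi$. Now apply Lemma A.1, together with $G(\psi)\asymp\psi^2$ and $\psi\asymp\delta\le1$.

**Observation 2.** *The average probability $\bar p=\frac1T\sum_{t<T}\Pr[A_t]$ is at most $C\delta/(\alpha\sqrt d)$.*

Let $\tilde u$ be the projection of $u$ onto $\theta_0^\perp$. Then $\|\tilde u-u\|\le\kappa$. Define $X_t=\tilde u^\top\theta_t/\eta$ and $D_t=X_{t+1}-X_t$. We have $X_0=0$, and $X_t>0$ on $A_t$.

Consider first a clean round. Replacing $u$ by $\tilde u$ in Lemma A.3 changes the expectation by at most $\kappa(r+1)$. Since $Y(u)\le\kappa\le\psi$, the conditional mean of $D_t$ has absolute value at most $C(\psi+\varphi_t)$.

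In a poisoned round, $D_t=w(\theta_t^\top z^*)\,\tilde u^\top z^*$, and
$$
\tilde u^\top z^*\le-\rho(1-\kappa)+\kappa(1+\kappa)\rho\le-\rho/2\le-\sqrt d/4.
$$
On $A_t$ we have $\theta_t^\top z^*\le-\rho\,u^\top\theta_t+\kappa\rho\|\theta_t\|<0$, so $w(\theta_t^\top z^*)\ge1/2$. Therefore $D_t\le-(\sqrt d/8)\mathbf 1_{A_t}$ in every poisoned round. In both kinds of round, the conditional mean of $D_t^2$ is at most $Cd$.

Let $L=\sqrt{dT}$, and define the potential
$$
f(x)=\int_{-\infty}^x\min\{1,(1+s/L)_+\}\,ds.
$$
It is nonnegative, and $f(0)=L/2$. Its derivative lies in $[0,1]$, equals one on $[0,\infty)$, and is $(1/L)$-Lipschitz. By Taylor's theorem,
$$
\mathbb Ef(X_{t+1})-\mathbb Ef(X_t)\le C(\psi+\mathbb E\varphi_t)-\frac{\alpha\sqrt d}{8}\Pr[A_t]+\frac{Cd}{L}.
$$
We sum over $t<T$ and use (3) and $T\ge N$. This gives
$$
\frac{\alpha\sqrt d}{8}\,\bar p\le C\psi+C\sqrt{d/T}\le C\delta,
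$$
which proves Observation 2.

Excess errors are nonnegative, so the two observations imply the lemma. ∎

**Combining the Cases.** The two terms in the definition of $\varepsilon$ are
$$
\varepsilon_1=\frac\omega\alpha,\qquad\varepsilon_2=\frac{\delta}{\alpha\sqrt d}+\frac\omega\delta.
$$
Both are at least $\omega$, and $\omega\ge1/d$.

We first prove the theorem with $\varepsilon_2$ in place of $\varepsilon$. We may assume that $\varepsilon_2$ is below a small constant. Then $\alpha\ge1/\sqrt N\ge1/d$, and $\kappa\le\min\{1/8,\psi\}$ for typical $\psi$.

Fix $\mathcal H$ and a typical $\psi$. In mirror mode, Lemmas A.1 and A.2 give $\mathbb E_u\mathcal E(u)\ge(1-C\omega)G(\psi)$. In single-point mode, $\gamma(\mathcal F')>e^{-r^2}\alpha^2/4$, so Lemma A.4 applies. Lemma A.5 then gives $\mathcal E(u)\ge(1-C\varepsilon_2)G(\psi)$, except with probability $C/d^2$. By Lemma A.1, discarding this exceptional event and the atypical angles loses at most $C\mathcal E_{\rm cent}/d$. Thus $\mathcal E\ge(1-C\varepsilon_2)\mathcal E_{\rm cent}$.

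For $\varepsilon_1$, choose $C_1$ so that $2r\psi\le C_1\delta$ for every typical $\psi$. If $\alpha\ge C_1\delta$, every typical $\psi$ leads to mirror mode, and so $\mathcal E\ge(1-C\omega)\mathcal E_{\rm cent}$. If $\alpha<C_1\delta$, then $\varepsilon_2\le(1+C_1)\varepsilon_1$, and the bound already proved applies. ∎

### A.2 Proof to Theorem 3.3

We show that the learner aligns with the center of the Slab, whatever that center is.

**Lemma A.6.** *Let $\mathcal F=\mathcal F^s(\nu)$ and $\theta_0=0$. For every attacker,*
$$
\frac1T\sum_{t<T}\mathbb E\,\angle(\theta_t,\nu)^2\le C\big(1+\|\nu\|^{-2}\big)\sqrt{\frac{d+1/\eta}{T}}.
$$

*Proof.* Let $a=\nu/\|\nu\|$ and $h=\min\{1,2\|\nu\|\}$. An example is accepted exactly when $0\le a^\top z\le2\|\nu\|$ and $\|z\|\le R$. So no update decreases $a^\top\theta$. Since $s\,w(s)\le1/e$, each update increases $\|\theta\|^2$ by at most $\eta+\eta^2R^2$. Hence
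$$
a^\top\theta_T\le\eta\sqrt{T(R^2+1/\eta)}. \tag{4}
$$

Write $\theta_t=\|\theta_t\|(a\cos\varphi+b\sin\varphi)$, where $\varphi=\angle(\theta_t,\nu)$ and $b\perp a$ is a unit vector. Consider the clean examples that satisfy three conditions:

- $0\le a^\top z\le h\varphi/\pi$;
- $-2\le b^\top z\le-1$;
- the component of $z$ orthogonal to $a$ and $b$ has norm at most $r+\sqrt{2d}$.

These examples are accepted, since $5+(r+\sqrt{2d})^2\le R^2$. They have $\theta_t^\top z\le0$, so their weight $w(\theta_t^\top z)$ is at least $1/2$.

The three conditions are independent. The last two have probability at least $c$, and the density of $a^\top z$ is at least $c$ on $[0,1]$. Since $\alpha\le1/2$, round $t$ increases $a^\top\theta$ by at least $c\eta h^2\varphi^2$ in conditional expectation. Summing over $t$ and comparing with (4) proves the lemma. ∎

By (1), $|G(\angle(\theta_t,\mu))-G(\angle(\hat\mu,\mu))|\le r\,\angle(\theta_t,\hat\mu)$. By Lemma A.6 and Cauchy–Schwarz, it remains to show that $\mathbb E\|\hat\mu\|^{-2}\le C$.

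The variable $n\|\hat\mu\|^2$ is noncentral chi-square. It has the law of $\chi^2_{d+2J}$, where $J$ is Poisson with mean $nr^2/2$. For $d\ge4$,
$$
\mathbb E\|\hat\mu\|^{-2}=\mathbb E\,\frac n{d-2+2J}\le\frac n2\,\mathbb E\,\frac1{1+J}\le\frac1{r^2}.\qquad∎
$$

### A.3 Proof to Theorem 3.4

The function $w(2\mu^\top z)\,p_\mu(z)$ is proportional to $e^{-\|z\|^2/2}/\cosh(\mu^\top z)$, which is even. Therefore $\mathbb E[w(2\mu^\top z)z]=0$ for a clean example.

Let $\Delta=\theta-2\mu$ and $s=\|\Delta\|$. We claim that, for a constant $c_1>0$,
$$
\mathbb E[w(\theta^\top z)\Delta^\top z]
=\mathbb E\big[\big(w(\theta^\top z)-w(2\mu^\top z)\big)\Delta^\top z\big]\le-c_1\min\{s^2,s\}.
$$
The second integrand is never positive, because $w$ is decreasing. With probability at least $1/2$, we have both $|2\mu^\top z|\le2r(r+2)$ and $|\Delta^\top z|\ge s/2$. On that event the two weights differ by at least $c\min\{s,1\}$. This proves the claim.

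A clean example is rejected with probability at most $e^{-d/2}$. By Cauchy–Schwarz, rejection changes the expectation above by at most $Cse^{-d/4}$. An accepted poisoning example has $w(\theta^\top z)\Delta^\top z\le sR$. Let $B=\alpha R+Ce^{-d/4}$ and $s_t=\|\theta_t-2\mu\|$. Expanding the update gives
$$
\mathbb Es_{t+1}^2\le\mathbb E\big[s_t^2-\eta c_1\min\{s_t^2,s_t\}+2\eta Bs_t\big]+\eta^2R^2.
$$

If $B>c_1/4$, the theorem is trivial. Otherwise $2Bs\le\frac{c_1}2\min\{s^2,s\}+2B^2/c_1$ for all $s\ge0$. Summing over $t$ yields
$$
\frac1T\sum_{t<T}\mathbb E\min\{s_t^2,s_t\}\le C\left(B^2+\eta R^2+\frac1{\eta T}\right).
$$
Finally, $G(\angle(\theta_t,\mu))\le C\min\{s_t^2,1\}\le C\min\{s_t^2,s_t\}$. Substituting $\eta=1/\sqrt{dT}$ completes the proof. ∎

### A.4 Proof to Corollary 3.5

In the first part, the lower bound is Theorem 3.2. For the upper bound, take $\theta_0=\hat\mu$ and $\mathcal F=\emptyset$.

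In the second part, the hypothesis forces $d$ to be large and gives $\alpha^2d\ge e^{-d/2}$. The upper bound then follows from Theorems 3.3 and 3.4.

For the lower bound, let $K\ge1$ be a large constant. Give the defender $n'=\max\{n,\lceil K/\alpha^2\rceil\}$ clean examples, and let $N'=n'+d$. This cannot increase $V_T$: the defender may ignore the extra examples, and the attacker can then simulate them. We have $d/N'\ge Q/(K+2)$, so
$$
\frac1{\alpha\sqrt{N'}}+\frac{\sqrt{N'\log d}}d\le\frac1{\sqrt K}+\sqrt{\frac{(K+2)\log d}{dQ}}.
$$
Choose first $K$, and then the constant in the hypothesis, so that the factor $1-C\varepsilon$ in Theorem 3.2 is at least $1/2$. For $T\ge N'$, that theorem and Lemma A.1 give $V_T\ge cd/N'\ge cQ$. ∎

### A.5 Proof to Corollary 4.1

We only need to replace Lemmas A.2 and A.5. In mirror mode, the objectives under $\mu$ and $\mu'$ differ by a constant. They have the same unique minimizer, and the proof of Lemma A.2 applies.

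In single-point mode, take $\theta_0=0$ in Lemma A.4. The minimizer satisfies
$$
\lambda\theta=(1-\alpha)\,\mathbb E[q(z)w(\theta^\top z)z]+\alpha\,w(\theta^\top z^*)z^*.
$$
If $u^\top\theta\le\kappa\|\theta\|$, Observation 1 gives the required bound. Otherwise we take the inner product with $u$. Lemma A.3 and the bounds on $z^*$ in Observation 2 give
$$
0<C\big(\psi+\angle(\theta,\mu)\big)-\alpha\sqrt d/8.
$$
When $\varepsilon_2$ is below a small constant, this forces $\angle(\theta,\mu)\ge\psi$. The excess error is then at least $G(\psi)$. The cases combine as in Section A.1. ∎

### A.6 Proof to Theorem 4.2

We use a minimum distance estimator (Donoho and Liu, 1988). Let $\hat P$ be the empirical distribution of $z$ over the first $M$ rounds. Choose $\nu$ on the sphere of radius $r$ to minimize
$$
\sup_{\text{halfspaces }H}\big|\hat P(H)-\mathcal N(\nu,I)(H)\big|.
$$

We may imagine that every round draws a clean example, which is replaced if the round is poisoned. Let $\hat\alpha$ be the fraction replaced, and let $W$ be the deviation in (F3) for the clean draws. The objective at $\mu$ is at most $\hat\alpha+W$. Applying the triangle inequality to the halfspace that bisects $\mu$ and $\nu$ gives
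$$
2\Phi(\|\nu-\mu\|/2)-1\le2(\hat\alpha+W).
$$
Since $\|\nu-\mu\|\le2r$, it follows that $\|\nu-\mu\|\le C(\hat\alpha+W)$. Using $\mathbb E\hat\alpha^2\le\alpha^2+1/M$ and (F3), we obtain
$$
\mathbb E\,G(\angle(\nu,\mu))\le C(\alpha^2+d/M).
$$

From round $M$ on, run OGD from $\theta=0$ with $\eta=1$ and the feasible set $\mathcal F^s(\nu)$. Apply Lemma A.6 conditionally on the first $M$ rounds. As in Section A.2, it shows that $\mathcal E-\mathbb E\,G(\angle(\nu,\mu))\to0$ as $T\to\infty$, uniformly over attackers. ∎
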